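\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sketch}{\noindent\emph{Proof sketch.} }

\title{The Width of the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When gradient descent with learning rate $\eta$ keeps moving, a weighted mean of its directional curvature tends to $2/\eta$ \citep{litman}. A statement about this mean does not place any Hessian eigenvalue near $2/\eta$, and it does not bound the largest one from above. We prove both for every loss that is bounded below and has a $\rho$-Lipschitz Hessian, in any dimension and from any initialization. Adding one term to the edge coupling gives a conservation law for \emph{squared} deviations from the threshold. On a long run with steps of length at most $\varepsilon$, it makes the gradient an approximate eigenvector of the Hessian at the iterates, with eigenvalue $2/\eta$. The root-mean-square error is at most $\rho\varepsilon$, and for short steps at most $\rho\varepsilon/2$, which is attained. Under Gaussian perturbations of tiny size $\sigma$, the \emph{largest} eigenvalue concentrates at $2/\eta$ from both sides, in a window of width $O(\rho\varepsilon\sqrt{\log(1/\eta\rho\sigma)})$. This order is optimal. We also bound the number of iterations spent outside the window. No eigengap, manifold of minima or progressive sharpening is assumed.
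\end{abstract}

%% ====================================================================
\section{Introduction}
%% ====================================================================

\paragraph{The Edge of Stability.}
On a quadratic, gradient descent is unstable once the largest Hessian eigenvalue, or \emph{sharpness}, passes $2/\eta$. \citet{cohen21} found that on neural networks the sharpness climbs to this value and then stays in a narrow band around it, while the iterates oscillate. We ask why there is such a band for a general loss, and how wide it is.

\paragraph{Prior work.}
\citet{ahn} related the oscillation to a directional smoothness near $2/\eta$. \citet{damian} described the feedback that restores the sharpness, assuming progressive sharpening and a single unstable eigenvalue. The central flow of \citet{cohen25} postulates that the sharpness stays at most $2/\eta$ and that oscillations lie in the critical eigenspace. \citet{berthier} derives this flow formally in a sharp valley, assuming the first postulate, and \citet{triggiano} proves an averaging theorem for structured losses with a fixed unstable direction.

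The closest result for general losses is due to \citet{litman}. Let $d_k=w_{k+1}-w_k$ and $E_K=\sum_{k<K}\|d_k\|^2$, and let $\widetilde r_k$ be the curvature in direction $d_k$, suitably averaged over the step. Theorem~4.1 of that paper states that
\begin{align}\label{eq:litman}
\sum_{k<K}\|d_k\|^2\bigl(2/\eta-\widetilde r_k\bigr)=2\bigl(L(w_0)-L(w_K)\bigr),
\end{align}
so the weighted mean of $\widetilde r_k$ tends to $2/\eta$ if the loss stays bounded and $E_K\to\infty$. This leaves three gaps. First, deviations of opposite sign cancel in \eqref{eq:litman}. Litman's Theorem~4.2 excludes this by assuming $\sum_k(L(w_{k+1})-L(w_k))_+<\infty$, which forces the loss to converge and so rules out a persistently oscillating loss. Second, a Rayleigh quotient can equal $2/\eta$ with no eigenvalue nearby, and accordingly Litman's Theorem~4.3 bounds the sharpness only from below, at intermediate points. Third, the time spent at the edge is left open there. Later work extends the framework to momentum \citep{regis} and connects it to continuous-time models \citep{regischewi}.

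\paragraph{The corrected coupling.}
Litman's argument is organized around the edge coupling $\mathcal A_\eta(x,y)=L(x)+L(y)-\|x-y\|^2/(2\eta)$. We use
\begin{align}\label{eq:B}
\mathcal B_\eta(x,y)\triangleq\mathcal A_\eta(x,y)-\tfrac12\ip{\nabla L(x)+\nabla L(y)}{y-x}.
\end{align}
On a quadratic, and for every learning rate, $\mathcal B_\eta(w_k,w_{k+1})$ falls by exactly $\|w_{k+2}-w_k\|^2/(2\eta)$ per step. On a general loss the errors of the trapezoidal rule on two consecutive steps are added. That error changes sign when a segment is reversed, so the two errors nearly cancel whenever the dissipation is small.

\paragraph{Contributions.}
Section~\ref{sec:coupling} turns this observation into an exact identity. Section~\ref{sec:eigen} uses it to pass from the mean in \eqref{eq:litman} to a mean-square bound for the spectrum of the Hessian at the iterates, with the best constant (Theorem~\ref{thm:spectral}). This holds for exact gradient descent. Section~\ref{sec:width} proves two-sided concentration of the sharpness itself (Theorem~\ref{thm:main}), counts the iterations spent away from the edge (Theorem~\ref{thm:time}), and shows that the width is optimal. These two theorems need either a tiny noise or a bound on the sensitivity of the run, and we show that some such condition is necessary. Section~\ref{sec:mech} isolates the mechanism behind the upper bound. All constants are independent of the dimension.

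%% ====================================================================
\section{The Corrected Edge Coupling}\label{sec:coupling}
%% ====================================================================

Let $L:\R^n\to\R$ be $C^2$ and consider
\begin{align}\label{eq:gd}
w_{k+1}=w_k-\eta\nabla L(w_k)+\xi_k .
\end{align}
\emph{Exact} gradient descent is the case $\xi_k=0$. Write
\begin{align*}
d_k\triangleq w_{k+1}-w_k,\qquad s_k\triangleq w_{k+2}-w_k,\qquad H_k\triangleq\nabla^2L(w_k),\qquad\lambda_k\triangleq\lambda_{\max}(H_k).
\end{align*}
As in \citet{litman}, set $\bar H_k=\int_0^1\nabla^2L(w_k+td_k)\,dt$. For $d_k\ne0$, let $\bar r_k$ and $\widetilde r_k$ be the Rayleigh quotients at $d_k$ of $\bar H_k$ and of $2\int_0^1(1-t)\nabla^2L(w_k+td_k)\,dt$. We measure the departure of $L$ from a quadratic by
\begin{align*}
e(x,y)\triangleq\nabla L(y)-\nabla L(x)-\nabla^2L(x)(y-x),\qquad
\bar e_k\triangleq\int_0^1e(w_k+ts_k,\,w_{k+1})\,dt .
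\end{align*}

\begin{theorem}[A conservation law for squares]\label{thm:identity}
Let $B_k\triangleq\mathcal B_\eta(w_k,w_{k+1})+\ip{\xi_k}{d_k}/\eta$ and $q_k\triangleq\eta\bar e_k-2\xi_{k+1}$. For every $C^2$ loss and every sequence $(\xi_k)$,
\begin{align}\label{eq:identity}
\|s_k\|^2+\|s_k+q_k\|^2=4\eta\,(B_k-B_{k+1})+\|q_k\|^2 .
\end{align}
\end{theorem}
\sketch Apply the trapezoidal rule to the loss change. By antisymmetry, the sum of two consecutive errors is a line integral from $w_k$ to $w_{k+2}$, equal to $-\frac12\ip{\bar e_k}{s_k}$. See Appendix~\ref{app:proofs}.

\medskip
For exact gradient descent $s_k=(2I-\eta\bar H_k)d_k$. The left side of \eqref{eq:identity} therefore contains the squared residual of an eigenvalue equation, and nothing can cancel it. Functions of consecutive states that dissipate the two-step displacement go back to the theory of symmetric networks \citep{marcus}. The trapezoidal rule was used to analyze first-order methods by \citet{marumo}.

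From now on $D\subseteq\R^n$ is a closed convex set containing $w_0$, and for some $\rho>0$,
\begin{align}\label{eq:lip}
\|\nabla^2L(x)-\nabla^2L(y)\|\le\rho\|x-y\|\quad(x,y\in D),\qquad L_{\inf}\triangleq\inf_DL>-\infty .
\end{align}
Every $C^3$ loss satisfies this on every closed ball. The letter $C$ denotes absolute constants.

%% ====================================================================
\section{Why {\boldmath$2/\eta$} Is Nearly an Eigenvalue}\label{sec:eigen}
%% ====================================================================

\paragraph{From the mean to the mean square.}
Under \eqref{eq:lip}, $\bar e_k$ is quadratic in the step length. Summing \eqref{eq:identity} thus leaves a boundary term and a quartic error.

\begin{theorem}[Spectral concentration at {\boldmath$2/\eta$}]\label{thm:spectral}
Run exact gradient descent with $w_0,\dots,w_{K+1}\in D$, and put $\Delta_K\triangleq\frac4\eta(B_0-B_K)$. Then
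\begin{align}
\sum_{k<K}\bigl\|(\bar H_k-\tfrac2\eta I)d_k\bigr\|^2=\frac1{\eta^2}\sum_{k<K}\|s_k\|^2&\le\Delta_K+\frac{\rho^2}4\sum_{k\le K}\|d_k\|^4,\label{eq:avg}\\
\sum_{k<K}\bigl\|(H_k-\tfrac2\eta I)d_k\bigr\|^2&\le2\Delta_K+\rho^2\sum_{k\le K}\|d_k\|^4.\label{eq:point}
\end{align}
If $\eta\rho\|d_k\|\le3/5$ for all $k\le K$, then
\begin{align}\label{eq:sharp}
\sum_{k<K}\bigl\|(H_k-\tfrac2\eta I)d_k\bigr\|^2\le\Delta_K+\frac{\rho^2}4\sum_{k<K}\|d_k\|^4 .
\end{align}
In all cases $\Delta_K\le\frac8\eta(L(w_0)-L_{\inf})+\frac2{\eta^2}\|d_K\|^2+\frac\rho{3\eta}(\|d_0\|^3+\|d_K\|^3)$.
\end{theorem}
\sketch The first square in \eqref{eq:identity} gives \eqref{eq:avg} and then \eqref{eq:point}. The second square is almost $\|(2I-\eta H_k)d_k\|^2$, and for short steps the first square pays for the correction. See Appendix~\ref{app:proofs}.

\medskip
Inequality \eqref{eq:avg} also proves, in mean square, the near-periodicity $\|w_{k+2}-w_k\|\ll\|d_k\|$ that \citet{litman} takes from experiments, for long runs with $\eta\rho\|d_k\|\ll1$.

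\paragraph{The spectrum seen by the gradient.}
Let $(\mu_{k,i},v_{k,i})_i$ be orthonormal eigenpairs of $H_k$. The probability measure
\begin{align*}
\nu_K\triangleq\frac1{E_K}\sum_{k<K}\sum_i\ip{d_k}{v_{k,i}}^2\,\delta_{\mu_{k,i}}
\end{align*}
records the eigenvalues along which the trajectory moves, with the weights of \eqref{eq:litman}.

\begin{corollary}[Concentration with an oscillating loss]\label{cor:limit}
Suppose exact gradient descent stays in $D$, $E_K\to\infty$, and $\varepsilon\triangleq\limsup_k\|d_k\|<\infty$. Then
\begin{align*}
\limsup_{K\to\infty}\int\Bigl(\mu-\frac2\eta\Bigr)^2d\nu_K(\mu)\le\rho^2\varepsilon^2,
\qquad
\limsup_{K\to\infty}\frac1{E_K}\sum_{k<K}\|d_k\|^2\Bigl(\widetilde r_k-\frac2\eta\Bigr)^2\le\frac49\rho^2\varepsilon^2 .
\end{align*}
If $\eta\rho\varepsilon<3/5$, the first bound improves to $\rho^2\varepsilon^2/4$. In either form it also bounds the upper limit of $E_K^{-1}\sum_{k<K}\|d_k\|^2\operatorname{dist}(2/\eta,\operatorname{spec}H_k)^2$.
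\end{corollary}
\sketch Divide Theorem~\ref{thm:spectral} by $E_K$. See Appendix~\ref{app:proofs}.

\medskip
By Chebyshev's inequality, the steps with $|\widetilde r_k-2/\eta|\ge t$ have asymptotic weight at most $(2\rho\varepsilon/3t)^2$. This is a form of Theorem~4.2 of \citet{litman} without its summability hypothesis. Proposition~\ref{prop:optimal}(i) shows that a window of order $\rho\varepsilon$ is then unavoidable.

%% ====================================================================
\section{The Width of the Edge of Stability}\label{sec:width}
%% ====================================================================

\paragraph{The largest eigenvalue.}
An eigenvalue near $2/\eta$ need not be the largest, since the gradient may have no component along a sharper direction. We exclude this in either of two ways. Let $\F_k$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$.

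\begin{definition}[Runs and their logarithmic factor]\label{def:run}
A \emph{run} consists of the iteration \eqref{eq:gd} from a fixed $w_0$ and a bounded $(\F_k)$-stopping time $N\ge1$ such that $w_k\in D$ for all $k<N$. It has \emph{logarithmic factor} $\ell$ if one of the following holds.
\begin{itemize}
\item[\textup{(G)}] The $\xi_k$ are independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $\ell\ge\log\bigl(\mathrm e+1/(\eta\rho\sigma)\bigr)$.
\item[\textup{(E)}] All $\xi_k$ vanish, and $\ell\ge\log(\mathrm e+\Gamma)$, where $\Gamma=\max_{0\le i\le j<N}\|(I-\eta H_j)\cdots(I-\eta H_i)\|$.
\end{itemize}
The \emph{budget} of the run is
\begin{align*}
R\triangleq\eta\bigl(L(w_0)-L_{\inf}\bigr)+\max_{k<N}\|d_k\|^2+\sum_{k<N}\|\xi_k\|^2+\eta^2\rho^2\sum_{k<N}\|d_k\|^4 .
\end{align*}
\end{definition}

Case (G) asks nothing further of the loss or the trajectory. Since $\ell$ is only logarithmic in $1/\sigma$, the noise may be as small as rounding error, which \citet{regischewi} observe to seed the instability in practice. In case (E), $\Gamma$ is the largest factor by which the exact run amplifies an infinitesimal perturbation, and expectations can be dropped.

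\begin{theorem}[Two-sided concentration of the sharpness]\label{thm:main}
Every run with logarithmic factor $\ell$ satisfies
\begin{align}\label{eq:main}
\E\sum_{k<N}\|d_k\|^2\min\bigl\{1,|\eta\lambda_k-2|\bigr\}^2\le C\,\ell\;\E R .
\end{align}
\end{theorem}
\sketch Deviations below $2/\eta$ are bounded by the eigenvector residual. A deviation above $2/\eta$ makes nearby runs separate, which forces a large two-step displacement soon afterwards (Section~\ref{sec:mech}). Theorem~\ref{thm:identity} limits how often that can happen. See Appendix~\ref{app:sharpness}.

\begin{corollary}[Width of the edge]\label{cor:width}
In case \textup{(G)}, let $\varepsilon\ge\max\{\eta\|\nabla L(w_0)\|,\sqrt n\,\sigma\}$ and $K\ge1$. Let $N$ be the first $k$ such that $k=K$, or $w_k\notin D$, or $\eta\|\nabla L(w_k)\|>\varepsilon$. Then
\begin{align*}
\frac{\E\sum_{k<N}\|d_k\|^2\min\{1/\eta,\,|\lambda_k-2/\eta|\}^2}{\E E_N}
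\le C\ell\left(\rho^2\varepsilon^2+\frac{\eta(L(w_0)-L_{\inf})+\varepsilon^2+Kn\sigma^2}{\eta^2\,\E E_N}\right).
\end{align*}
\end{corollary}
\sketch Bound the quartic part of $\E R$ by $C\eta^2\rho^2\varepsilon^2\,\E E_N$. See Appendix~\ref{app:sharpness}.

\medskip
The last fraction plays the role of the term $(L(w_0)-L_{\inf})/E_K$ in Litman's theorem. It is small when the trajectory keeps moving well above the noise level. The sharpness is then within $C\rho\varepsilon\sqrt\ell$ of $2/\eta$ in this weighted sense.

\paragraph{Time spent at the edge.}
The weights $\|d_k\|^2$ could hide long stretches of short steps. The next theorem counts all iterations equally. Following \citet[Definition~A.2]{litman}, let
\begin{align*}
\kappa_k\triangleq\max\{0,\ \eta\lambda_k-2,\ -\eta\lambda_{\min}(H_k)\}.
\end{align*}

\begin{theorem}[Counting the iterations away from the edge]\label{thm:time}
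Consider a run with logarithmic factor $\ell$, and let $0<\delta\le1$. Then
\begin{align}\label{eq:count1}
\E\,\#\{k<N:\kappa_k\ge\delta\}\le C\Bigl(\frac{\ell^2\eta^2\rho^2}{\delta^4}\,\E R+\frac\ell\delta\Bigr).
\end{align}
For every $b\ge\mathrm e^{-\ell}/(\eta\rho)$, and hence for every $b\ge\sigma$ in case \textup{(G)},
\begin{multline}\label{eq:count2}
\E\,\#\{k<N:\|d_k\|\ge b,\ |\eta\lambda_k-2|\ge\delta\}\\
\le C\Bigl(\frac{\ell^2\eta^2\rho^2}{\delta^4}\,\E R+\frac\ell\delta+\frac{\E R}{b^2}+\frac{\ell^2}{\delta^4b^2}\,\E\sum_{k<N}\|\xi_k\|^2\Bigr).
\end{multline}
\end{theorem}
\sketch The first bound comes from Section~\ref{sec:mech}. For the second, a step that is not reversed dissipates $\mathcal B_\eta$. A step that is reversed while the sharpness is below $2/\eta$ must have been exponentially longer in the past, unless the Hessian has drifted. See Appendix~\ref{app:sharpness}.

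\medskip
To read \eqref{eq:count2}, take $N\le K$ and steps of length at most about $\varepsilon$. Suppose the run is long enough that $\E R\le CK\eta^2\rho^2\varepsilon^4$, and that $\sqrt n\,\sigma\le b(\eta\rho\varepsilon)^2$. For $t\le1/\eta$, the expected fraction of the $K$ iterations that have $\|d_k\|\ge b$ and $|\lambda_k-2/\eta|\ge t$ is then at most
\begin{align*}
C\left[\Bigl(\frac{\rho\varepsilon\sqrt\ell}{t}\Bigr)^4+\Bigl(\frac{\eta\rho\varepsilon^2}{b}\Bigr)^2+\frac{\ell}{\eta tK}\right].
\end{align*}
So the same width holds without weights, for steps as short as a large multiple of $\eta\rho\varepsilon^2$.

\paragraph{Optimality.}
Three examples show what cannot be improved.

\begin{proposition}[The bounds are attained]\label{prop:optimal}
\textup{(i)} If $0<\eta\rho\varepsilon<2$, some strongly convex loss satisfying \eqref{eq:lip} on $D=\R$ has an attracting period-two orbit with
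$|d_k|=\varepsilon$, $H_k=2/\eta\pm\rho\varepsilon/2$ and $\widetilde r_k=2/\eta\pm\rho\varepsilon/6$. On this orbit the two sides of \eqref{eq:sharp} are equal.

\textup{(ii)} Let $\eta=1$ and $\rho=3$. Let $\varepsilon$ be sufficiently small, $\mathrm e^{-1/\varepsilon}\le\sigma\le\varepsilon^{40}$ and $K=\lceil\varepsilon^{-3}\rceil$. There is a run of type \textup{(G)} in $\R^3$ with $\E R\le CK\varepsilon^4$ and the following property. With probability at least $1/2$, we have $N=K$, all steps have length in $[\varepsilon/2,2\varepsilon]$, and at least $K/4$ iterates have
$\lambda_k\ge2+\frac1{10}\varepsilon\sqrt{\log(1/\sigma)}$.
Hence the factor $\ell$ in \eqref{eq:main} has the optimal order.

\textup{(iii)} Let $\eta=1$. There is an absolute $\rho$ such that, for each $\varepsilon\in(0,1)$, some loss satisfying \eqref{eq:lip} on $\R^2$ has a nonempty open set of initializations from which exact gradient descent has $\|d_k\|\to\varepsilon$ and $\lambda_k\ge3$ for all $k\ge1$. Hence random initialization alone cannot replace \textup{(G)} or \textup{(E)}.
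\end{proposition}
\sketch Use a cubic in (i), a slow drift past oscillating transverse curvature in (ii), and a coordinate that lands exactly on a sharp minimum in (iii). See Appendix~\ref{app:examples}.

%% ====================================================================
\section{Instability Mechanisms Beyond the Edge}\label{sec:mech}
%% ====================================================================

\paragraph{Growth under an oscillating Hessian.}
For a fixed symmetric matrix, the growth ratios of power iteration are nondecreasing. This is a discrete form of logarithmic convexity \citep{agmon}. Our Hessian changes by up to $\rho\varepsilon$ at each step, which is already of the order of the width we seek, so we cannot add these changes up. The next result shows that a back-and-forth change accumulates only through its square.

\begin{proposition}[Persistence of growth]\label{prop:growth}
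Let $M_0,\dots,M_T$ be symmetric, $T\ge1$, $z_0\ne0$, $z_{j+1}=M_jz_j$ and $a_j=\|z_{j+1}\|/\|z_j\|$. Put
\begin{align*}
\gamma\triangleq\max_{j<T}\|M_{j+1}-M_j\|+\sum_{j\le T-2}\bigl(\|M_{j+1}-M_j\|^2+\|M_{j+2}-M_j\|\bigr).
\end{align*}
If $a_0\ge1$ and $\gamma\le1/4$, then no $z_j$ vanishes and $a_j\ge a_0-\gamma$ for all $j\le T$.
\end{proposition}
\sketch The increment of $a_j$ is a square plus an error. As in Theorem~\ref{thm:identity}, consecutive errors nearly cancel and the square absorbs the remainder. See Appendix~\ref{app:growth}.

\paragraph{The cost of an excursion.}
For a run, put $F_j\triangleq\eta\rho\|s_j\|+\eta^2\rho^2\|d_j\|^2$ when $0\le j\le N-2$, and $F_j\triangleq0$ for other integers $j$. Let $F_k^*$ be the supremum of the averages of $F$ over finite integer intervals containing $k$. For $k<N$ define
\begin{align*}
\theta_k\triangleq\min\{1,\ \ell/(N-k)\},\qquad Y_k\triangleq\max\{\ell F_k^*,\ \theta_k^2\}.
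\end{align*}

\begin{proposition}[Excursions force motion]\label{prop:excursion}
For a run with logarithmic factor $\ell$, on the event $\{k<N\}$,
\begin{align*}
\mathbb P\bigl(\min\{1,\kappa_k\}^2\le256\,Y_k\ \big|\ \F_{k+1}\bigr)\ge\tfrac14 .
\end{align*}
\end{proposition}
\sketch Reflect one noise vector along the unstable eigenvector. If $F$ stays small in both runs, they stay close, and yet Proposition~\ref{prop:growth} separates them. See Appendix~\ref{app:growth}.

\medskip
Comparing mirrored runs that are confined by a potential is the method of \citet{jin17,jin21} for escaping saddle points. There the potential is the loss, which decreases because the learning rate is small. Here that role falls to $\mathcal B_\eta$.

%% ====================================================================
\section{Conclusion}
%% ====================================================================

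The corrected coupling turns a balance of signed deviations into a bound on their squares. For exact gradient descent it confines the spectrum seen by the gradient to a window of width $\rho\varepsilon$ around $2/\eta$. With a tiny noise it confines the sharpness to a window wider by $\sqrt\ell$. Both widths have the optimal order.

\paragraph{Limitations and future directions.}
Beyond Theorem~\ref{thm:identity} we use a Lipschitz Hessian, whereas \eqref{eq:litman} needs only $C^2$. The bounds are stated in terms of the steps actually taken and are informative when $\eta\rho\|d_k\|$ is small. We do not prove that a given network takes such steps, or that it keeps moving. For exact gradient descent the upper bound on the sharpness depends on $\Gamma$, which can grow exponentially with the length of the run. Extensions to momentum and to degenerate mini-batch noise remain to be worked out.

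\appendix

%% ====================================================================
\section{Proofs of the Conservation Law and Spectral Concentration}\label{app:proofs}
%% ====================================================================

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
The error of the trapezoidal rule is
\begin{align*}
\tau(x,y)\triangleq L(y)-L(x)-\tfrac12\ip{\nabla L(x)+\nabla L(y)}{y-x}.
\end{align*}
It satisfies $\tau(y,x)=-\tau(x,y)$ and $\nabla_x\tau(x,y)=\frac12e(x,y)$. With $\tau_k=\tau(w_k,w_{k+1})$, it follows that
\begin{align}\label{eq:cancel}
\tau_k+\tau_{k+1}=\tau(w_k,w_{k+1})-\tau(w_{k+2},w_{k+1})=-\tfrac12\ip{\bar e_k}{s_k}.
\end{align}
By \eqref{eq:B} and \eqref{eq:gd},
\begin{align}
\eta B_k&=2\eta L(w_k)-\tfrac12\|d_k\|^2+\eta\tau_k+\ip{\xi_k}{d_k},\label{eq:Bk}\\
2\eta\bigl(L(w_{k+1})-L(w_k)\bigr)&=\ip{\xi_k+\xi_{k+1}-s_k}{d_k}+2\eta\tau_k.\notag
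\end{align}
Since $s_k=d_k+d_{k+1}$, we have $\ip{s_k}{d_k}+\frac12(\|d_{k+1}\|^2-\|d_k\|^2)=\frac12\|s_k\|^2$. Hence, using \eqref{eq:cancel},
\begin{align}\label{eq:increment}
\eta(B_{k+1}-B_k)=-\tfrac12\|s_k\|^2+\ip{\xi_{k+1}}{s_k}+\eta(\tau_k+\tau_{k+1})=-\tfrac12\ip{s_k}{s_k+q_k}.
\end{align}
Finally, $2\ip s{s+q}=\|s\|^2+\|s+q\|^2-\|q\|^2$.
\end{proof}

\paragraph{Normalization.}
Replace $w$ by $\eta\rho w$ and $L$ by $\eta^3\rho^2L(\cdot/(\eta\rho))$. The learning rate and the Lipschitz constant both become $1$. Hessians are multiplied by $\eta$, the quantities $d_k,s_k,\xi_k,\sigma,b,\varepsilon$ by $\eta\rho$, and $\eta B_k$ and $R$ by $\eta^2\rho^2$. Our statements are invariant under this change, so \emph{we take $\eta=\rho=1$ in the rest of Appendices~\ref{app:proofs}--\ref{app:sharpness}}.

For $x,y\in D$, \eqref{eq:lip} gives $\|e(x,y)\|\le\frac12\|y-x\|^2$. Integrating $\nabla_x\tau$ from $y$ to $x$ gives $|\tau(x,y)|\le\frac1{12}\|y-x\|^3$. If $w_k,w_{k+1},w_{k+2}\in D$, convexity of the squared norm gives
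\begin{align*}
\|\bar e_k\|\le\tfrac12\int_0^1\|(1-t)d_k-td_{k+1}\|^2dt\le\tfrac14\bigl(\|d_k\|^2+\|d_{k+1}\|^2\bigr).
\end{align*}
Therefore, if $w_0,\dots,w_{K+1}\in D$,
\begin{align}\label{eq:ebar}
\sum_{k<K}\|\bar e_k\|^2\le\tfrac14\sum_{k\le K}\|d_k\|^4 .
\end{align}
Put $e_k=e(w_k,w_{k+1})$ and $\zeta_k=\xi_{k+1}-\xi_k$. Subtracting consecutive updates gives
\begin{align}\label{eq:prop}
d_{k+1}=(I-\bar H_k)d_k+\zeta_k=(I-H_k)d_k-e_k+\zeta_k,\qquad(2I-H_k)d_k=s_k+e_k-\zeta_k .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Here $\xi_k=0$, so $q_k=\bar e_k$ and $s_k=(2I-\bar H_k)d_k$. Summing \eqref{eq:identity} and using \eqref{eq:ebar} proves \eqref{eq:avg}. By \eqref{eq:prop}, $\|(2I-H_k)d_k\|^2\le2\|s_k\|^2+\frac12\|d_k\|^4$, which gives \eqref{eq:point}. The bound on $\Delta_K$ follows from \eqref{eq:Bk} and $|\tau_k|\le\|d_k\|^3/12$.

For \eqref{eq:sharp}, we use the identity
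\begin{align*}
e(x+h,y)-e(x,y)=e(x+h,x)-\bigl(\nabla^2L(x+h)-\nabla^2L(x)\bigr)(y-x).
\end{align*}
Take $x=w_k$, $y=w_{k+1}$, $h=ts_k$ and integrate over $t\in[0,1]$. Since $\|d_k\|\le3/5$ and $\|s_k\|\le6/5$,
\begin{align*}
\|\bar e_k-e_k\|\le\tfrac16\|s_k\|^2+\tfrac12\|s_k\|\|d_k\|\le\tfrac12\|s_k\| .
\end{align*}
Together with \eqref{eq:increment}, this yields
\begin{align*}
\|s_k+e_k\|^2&=2\ip{s_k}{s_k+\bar e_k}+\|e_k\|^2+\bigl(2\ip{s_k}{e_k-\bar e_k}-\|s_k\|^2\bigr)\\
&\le4(B_k-B_{k+1})+\tfrac14\|d_k\|^4 .
\end{align*}
Sum over $k<K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
The spectral theorem gives $\int(\mu-2)^2d\nu_K=E_K^{-1}\sum_{k<K}\|(H_k-2I)d_k\|^2$ and $\|(H_k-2I)d_k\|\ge\operatorname{dist}(2,\operatorname{spec}H_k)\|d_k\|$. The steps are bounded, so $\Delta_K$ is bounded above. Since $E_K\to\infty$, we have $\limsup_K E_K^{-1}\sum_{k\le K}\|d_k\|^4\le\varepsilon^2$. Now divide \eqref{eq:point} by $E_K$. If $\varepsilon<3/5$, discard finitely many steps and use \eqref{eq:sharp} instead.

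Taylor's formula gives $\tau_k=\frac12(\widetilde r_k-\bar r_k)\|d_k\|^2$. Hence $|\widetilde r_k-2|\,\|d_k\|\le\|s_k\|+\frac16\|d_k\|^2$. By \eqref{eq:avg} and Minkowski's inequality, the weighted root mean square of $\widetilde r_k-2$ has upper limit at most $\varepsilon/2+\varepsilon/6$.
\end{proof}

%% ====================================================================
\section{Persistence of Growth and the Cost of an Excursion}\label{app:growth}
%% ====================================================================

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $1\le m\le T$ and assume inductively that $a_j\ge a_0-\gamma$ for $j<m$. Then $z_0,\dots,z_m$ are nonzero. Write $u_j=z_j/\|z_j\|$, $P_j=M_{j+1}-M_j$ and $p_j=\ip{u_j}{P_ju_{j+1}}$. By symmetry of $M_j$, for $j<m$,
\begin{align}\label{eq:ratio}
a_j=\ip{M_ju_j}{u_{j+1}}=\ip{u_j}{M_{j+1}u_{j+1}}-p_j .
\end{align}
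In particular $a_m\ge a_{m-1}-\gamma\ge1/2$, so $z_{m+1}\ne0$. Put $h_j=\|u_{j+2}-u_j\|$. Since $M_{j+1}u_{j+1}=a_{j+1}u_{j+2}$ and $\ip{u_j}{u_{j+2}}=1-h_j^2/2$, equation \eqref{eq:ratio} becomes
\begin{align*}
a_{j+1}-a_j=\tfrac12a_{j+1}h_j^2+p_j\ge\tfrac14h_j^2+p_j\qquad(j<m).
\end{align*}
For $j\le m-2$, symmetry of $P_{j+1}$ gives
\begin{align*}
p_j+p_{j+1}&=\ip{u_j-u_{j+2}}{P_ju_{j+1}}+\ip{u_{j+2}}{(M_{j+2}-M_j)u_{j+1}}\\
&\ge-h_j\|P_j\|-\|M_{j+2}-M_j\|.
\end{align*}
Now use $\sum_{j<m}p_j=\frac12(p_0+p_{m-1})+\frac12\sum_{j\le m-2}(p_j+p_{j+1})$ and $\frac14h_j^2-\frac12h_j\|P_j\|\ge-\frac14\|P_j\|^2$. We obtain
\begin{align*}
a_m-a_0\ge-\max_{j<m}\|P_j\|-\sum_{j\le m-2}\bigl(\tfrac14\|P_j\|^2+\tfrac12\|M_{j+2}-M_j\|\bigr)\ge-\gamma,
\end{align*}
which closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excursion}]
Fix $\xi_0,\dots,\xi_k$ with $k<N$. This fixes $w_0,\dots,w_{k+1}$ and $\delta\triangleq\min\{1,\kappa_k\}$, and we may assume $\delta>0$. Let $T=2\lceil2\ell/\delta\rceil$. Then $T$ is even, $T\ge4\ell/\delta$ and $T+2\le8\ell/\delta$. Call the run \emph{calm} if
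\begin{align}\label{eq:calm}
k+T+2<N,\qquad\|d_k\|\le\frac\delta{16},\qquad\sum_{j=k}^{k+T+1}F_j\le\frac\delta{16}.
\end{align}
If the first condition fails, then $\delta\le8\theta_k$. If the first holds and the second fails, then $\delta^2\le256F_k\le256\ell F_k^*$. If the third fails, then $\delta/16\le(8\ell/\delta)F_k^*$. So a run that is not calm has $\delta^2\le256Y_k$. It suffices to show that the run is calm with conditional probability at most $3/4$.

\emph{Case \textup{(G)}.} Since $\kappa_k>0$, the matrix $I-H_k$ has a unit eigenvector $v$ with $\|(I-H_k)v\|=1+\kappa_k$. Define a second run, marked by primes, by replacing $\xi_{k+1}$ with $\xi_{k+1}-2\ip{\xi_{k+1}}vv$. All other noise vectors and the stopping rule are kept. The two runs agree up to $w_{k+1}$ and have the same conditional law. Put
\begin{align*}
z_j=w_{k+2+j}-w'_{k+2+j},\qquad M_j=I-\int_0^1\nabla^2L\bigl(tw_{k+2+j}+(1-t)w'_{k+2+j}\bigr)\,dt .
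\end{align*}
Then $z_0=2\ip{\xi_{k+1}}vv$ and $z_{j+1}=M_jz_j$.

Suppose both runs are calm and $z_0\ne0$. All points appearing in $M_0,\dots,M_T$ lie in $D$. Because $\bigl|\|d_{j+1}\|-\|d_j\|\bigr|\le\|s_j\|$, both runs have steps of length at most $\delta/8$ at times $k,\dots,k+T+1$. With $i=k+2+j$, assumption \eqref{eq:lip} gives
\begin{align*}
\|M_{j+1}-M_j\|&\le\tfrac12(\|d_i\|+\|d_i'\|)\le\delta/8&&(j<T),\\
\|M_{j+1}-M_j\|^2+\|M_{j+2}-M_j\|&\le\tfrac12(F_i+F_i')&&(j\le T-2),\\
\|M_0-(I-H_k)\|&\le\tfrac12(\|s_k\|+\|s_k'\|)\le\delta/16 .
\end{align*}
Thus Proposition~\ref{prop:growth} applies with $\gamma\le3\delta/16$ and $a_0\ge1+15\delta/16$. Every ratio $a_j$ is at least $1+\delta/2\ge\mathrm e^{\delta/3}$, so
\begin{align}\label{eq:separate}
\|z_T\|\ge\mathrm e^{\ell}\|z_0\| .
\end{align}
On the other hand, $z_{j+2}-z_j=s_i-s_i'$ and $T$ is even, so $\|z_T-z_0\|\le\delta/8<1$. Since $\mathrm e^\ell-1\ge1/\sigma$, we conclude that $\|z_0\|<\sigma$.

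Both runs can therefore be calm only if $|\ip{\xi_{k+1}}v|<\sigma/2$, which has probability less than $1/2$. If each run is calm with probability $p$, then $2p-1\le1/2$, so $p\le3/4$.

\emph{Case \textup{(E)}.} Suppose the run is calm. Take $v$ as above, $M_j=I-H_{k+2+j}$, $z_0=v$ and $z_{j+1}=M_jz_j$. The three matrix estimates hold with $w'=w$. So \eqref{eq:separate} gives $\Gamma\ge\|z_T\|\ge\mathrm e^\ell>\Gamma$, a contradiction.
\end{proof}

%% ====================================================================
\section{From the Spectrum to the Sharpness}\label{app:sharpness}
%% ====================================================================

We use the discrete maximal theorem of \citet{hl}: every nonnegative sequence $G$ on $\mathbb Z$ satisfies $\sum_k(G_k^*)^2\le C\sum_kG_k^2$. We first bound the total motion of a run by its budget.

\begin{lemma}\label{lem:budget}
Along every realization of a run,
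\begin{align*}
\sum_{k\le N-2}\bigl(\|s_k\|^2+\|(2I-H_k)d_k\|^2\bigr)\le CR,\qquad\sum_kF_k^2\le\sum_k(F_k^*)^2\le CR .
\end{align*}
\end{lemma}
\begin{proof}
We may assume $N\ge2$. Put $K=N-2$, so that $w_0,\dots,w_{K+1}\in D$. By \eqref{eq:identity} and \eqref{eq:ebar},
\begin{align*}
\sum_{k<K}\|s_k\|^2\le4(B_0-B_K)+\tfrac12\sum_{k\le K}\|d_k\|^4+8\sum_{k\le K}\|\xi_k\|^2 .
\end{align*}
By \eqref{eq:Bk} and the inequality $t^3\le t^2+t^4$,
\begin{align*}
B_0-B_K\le2(L(w_0)-L_{\inf})+\tfrac12\|d_K\|^2+\sum_{k\in\{0,K\}}\bigl(\tfrac1{12}\|d_k\|^3+\|\xi_k\|\|d_k\|\bigr)\le CR .
\end{align*}
The remaining term satisfies $\|s_{N-2}\|^2\le4\max_{k<N}\|d_k\|^2\le4R$. This bounds $\sum\|s_k\|^2$. The residuals are then bounded by \eqref{eq:prop} and $\|e_k\|\le\frac12\|d_k\|^2$. The last claim follows from $F_k^2\le2\|s_k\|^2+2\|d_k\|^4$ and the maximal theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
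If $\lambda_k\le2$, then $(2-\lambda_k)\|d_k\|\le\|(2I-H_k)d_k\|$. By Lemma~\ref{lem:budget}, such indices $k\le N-2$ contribute at most $CR$. The index $N-1$ contributes at most $R$.

If $\lambda_k>2$, then $\lambda_k-2\le\kappa_k$. Proposition~\ref{prop:excursion} gives $\min\{1,\kappa_k\}^2\le1024\,\E[Y_k\mid\F_{k+1}]$ on $\{k<N\}$. Both this event and $d_k$ are $\F_{k+1}$-measurable, so
\begin{align*}
\E\sum_{k<N}\|d_k\|^2\min\{1,\kappa_k\}^2\le1024\,\E\sum_{k<N}\|d_k\|^2\bigl(\ell F_k^*+\theta_k^2\bigr).
\end{align*}
Cauchy--Schwarz and Lemma~\ref{lem:budget} give $\sum_{k<N}\|d_k\|^2F_k^*\le CR$. Also $\sum_{k<N}\theta_k^2\le\int_0^\infty\min\{1,\ell/t\}^2dt=2\ell$, so $\sum_{k<N}\|d_k\|^2\theta_k^2\le2\ell R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
On the event $\{k<N\}\in\F_k$, the gradient $g=\nabla L(w_k)$ has $\|g\|\le\varepsilon$. Since $\E\|\xi_k\|^4\le3n^2\sigma^4$,
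\begin{align*}
\E[\|d_k\|^4\mid\F_k]\le8\|g\|^4+24n^2\sigma^4\le24\varepsilon^2(\|g\|^2+n\sigma^2)=24\varepsilon^2\,\E[\|d_k\|^2\mid\F_k].
\end{align*}
Moreover $\max_{k<N}\|d_k\|^2\le2\varepsilon^2+2\sum_{k<K}\|\xi_k\|^2$. Hence
$\E R\le L(w_0)-L_{\inf}+2\varepsilon^2+3Kn\sigma^2+24\varepsilon^2\,\E E_N$. Insert this in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Proposition~\ref{prop:excursion},
\begin{align*}
\E\,\#\{k<N:\kappa_k\ge\delta\}\le4\,\E\,\#\{k<N:Y_k\ge\delta^2/256\}.
\end{align*}
At most $16\ell/\delta$ indices have $\theta_k\ge\delta/16$. By Lemma~\ref{lem:budget}, at most $C\ell^2R/\delta^4$ have $\ell F_k^*\ge\delta^2/256$. This proves \eqref{eq:count1}.

For \eqref{eq:count2}, let $T=\lceil8\ell/\delta\rceil$, so $T+1\le10\ell/\delta$. Among the indices being counted, we set aside three kinds. Those with $\kappa_k\ge\delta/4$ are covered by \eqref{eq:count1}. Those with $k<T$ or $k=N-1$ number at most $T+1$. Those with $k\le N-2$ and $\ip{d_k}{d_{k+1}}>0$ have $\|s_k\|\ge\|d_k\|\ge b$, so they number at most $CR/b^2$. Every remaining index satisfies
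\begin{align}\label{eq:remaining}
T\le k\le N-2,\quad\|d_k\|\ge b,\quad\ip{d_k}{d_{k+1}}\le0,\quad\operatorname{spec}H_k\subseteq[-\delta/4,\,2-\delta].
\end{align}
Let $G_j=F_j+\|\zeta_j\|/b$ for $0\le j\le N-2$, and $G_j=0$ otherwise. We claim that \eqref{eq:remaining} implies $G_k^*\ge\delta^2/(1600\ell)$. This will finish the proof, because $\sum_k(G_k^*)^2\le C(R+b^{-2}\sum_{k<N}\|\xi_k\|^2)$.

Suppose the claim fails, and put $\omega=\delta/40$. Then $\|d_k\|\le\omega$ and $\sum_{j=k-T}^kG_j\le\omega$. Write $a_j=\|d_{j+1}\|/\|d_j\|$.

\emph{The step contracts at time $k$.} Let $M=I-H_k$ and $u=d_k/\|d_k\|$. By \eqref{eq:prop},
\begin{align*}
\bigl\|d_{k+1}/\|d_k\|-Mu\bigr\|\le\tfrac12\|d_k\|+\|\zeta_k\|/b\le2\omega,
\end{align*}
so $\ip u{Mu}\le2\omega$. The spectral condition gives $(M+(1-\delta)I)((1+\delta/4)I-M)\succeq0$. Hence
\begin{align*}
\|Mu\|^2\le(1-\delta)(1+\delta/4)+\tfrac54\delta\ip u{Mu}\le1-\delta/2,
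\end{align*}
and $a_k\le1-\delta/4+2\omega$.

\emph{It contracted throughout the window.} We show by downward induction that $d_j\ne0$ and $a_j\le1-\delta/8$ for $k-T\le j\le k$. This holds at $k$. Assume it at $j+1,\dots,k$, so that $\|d_{j+1}\|\ge b$. Then $d_j\neq0$, since otherwise $\|d_{j+1}\|=\|\zeta_j\|\le\omega b$. Parametrizing both segments from $w_{j+1}$ shows that $\|\bar H_{j+1}-\bar H_j\|\le\frac12\|s_j\|$. By \eqref{eq:prop} at times $j$ and $j+1$,
\begin{align*}
\|d_{j+1}\|^2&=\ip{d_j}{(I-\bar H_j)d_{j+1}}+\ip{\zeta_j}{d_{j+1}}\\
&\le\|d_j\|\bigl(\|d_{j+2}\|+\|\zeta_{j+1}\|+\tfrac12\|s_j\|\|d_{j+1}\|\bigr)+\|\zeta_j\|\|d_{j+1}\| .
\end{align*}
Dividing by $\|d_j\|\|d_{j+1}\|$ gives
\begin{align*}
a_j\le a_{j+1}+\|\zeta_{j+1}\|/b+\tfrac12\|s_j\|+a_j\|\zeta_j\|/b .
\end{align*}
Thus $a_j\le(1+\omega)/(1-\omega)\le2$, and then $a_j\le a_{j+1}+G_{j+1}+2G_j$. Summing these inequalities over the times $j,\dots,k-1$ yields $a_j\le a_k+3\omega\le1-\delta/8$, which closes the induction.

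It follows that $\|d_{k-T}\|\ge\mathrm e^{T\delta/8}b\ge\mathrm e^\ell b\ge1$. But $\|d_{k-T}\|\le\|d_k\|+\sum_{j=k-T}^{k-1}\|s_j\|\le2\omega<1$. This contradiction proves the claim.
\end{proof}

%% ====================================================================
\section{Examples That Attain the Bounds}\label{app:examples}
%% ====================================================================

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
\emph{(i)} Define $L$ by $L''(w)=2/\eta+\rho\max\{w,-\varepsilon\}$, $L'(0)=-\rho\varepsilon^2/8$ and $L(0)=0$. It is strongly convex because $\eta\rho\varepsilon<2$. For $w\ge-\varepsilon$ the update is
\begin{align*}
w\mapsto-w-\tfrac12\eta\rho\,(w^2-\varepsilon^2/4).
\end{align*}
It exchanges $\pm\varepsilon/2$, and the multiplier of this orbit is $1-(\eta\rho\varepsilon)^2/4\in(0,1)$. On the orbit, $H_k=2/\eta\pm\rho\varepsilon/2$ and $\widetilde r_k=L''(w_k+d_k/3)=2/\eta\pm\rho\varepsilon/6$. Since $s_k=0$, \eqref{eq:increment} gives $\Delta_K=0$. Both sides of \eqref{eq:sharp} equal $K\rho^2\varepsilon^4/4$.

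\emph{(ii)} All limits are as $\varepsilon\to0$, uniformly in $\sigma$. Put $\alpha=\varepsilon^2$ and $\beta=\frac15\varepsilon\sqrt{\log(1/\sigma)}$. For small $\varepsilon$ we have $\varepsilon\le\beta\le\sqrt\varepsilon$ and $K\le\sigma^{-1/10}$. Take
\begin{align*}
L(x,y,z)=x^2-\alpha y+\Bigl(1+\frac\beta2\sin\frac y\beta\Bigr)z^2,\qquad D=\{|y|\le(K+1)\alpha,\ |z|\le\beta\},
\end{align*}
and $w_0=(\varepsilon/2,0,0)$. On $D$ the nonzero third derivatives satisfy $|L_{yzz}|,|L_{yyz}|\le1$ and $|L_{yyy}|\le\frac12$. The third derivative has Frobenius norm below $3$, so $\rho=3$ is valid. Also $L_{\inf}\ge-(K+1)\varepsilon^4$. Before noise is added, the update is
\begin{align*}
x\mapsto-x,\qquad y\mapsto y+\alpha-\tfrac12z^2\cos(y/\beta),\qquad z\mapsto-\bigl(1+\beta\sin(y/\beta)\bigr)z .
\end{align*}
Let $N$ be the first $k\ge1$ with $k=K$ or $\|\xi_{k-1}\|>\sigma^{3/4}$. We claim that for $k<N$,
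\begin{align}\label{eq:example}
|y_k-k\alpha|\le2k\sigma^{3/4},\qquad|z_k|\le\sigma^{1/2}.
\end{align}
Assume this before time $k$. The bound on $y_k$ follows from the update. Any sum of consecutive terms $\sin(j\alpha/\beta)$ is at most $1/\sin(\alpha/(2\beta))\le\pi\beta/\alpha$. So for each $i\le k$,
\begin{align*}
0<\prod_{i\le j<k}\bigl(1+\beta\sin(y_j/\beta)\bigr)\le\exp\bigl(\pi\beta^2/\alpha+2K^2\sigma^{3/4}\bigr)\le\mathrm e\,\sigma^{-\pi/25}.
\end{align*}
Unrolling the recursion for $z$ gives $|z_k|\le\mathrm eK\sigma^{3/4-\pi/25}\le\sigma^{1/2}$, because $\frac34-\frac1{10}-\frac\pi{25}>\frac12$. This proves \eqref{eq:example}.

Also $\bigl||x_k|-\varepsilon/2\bigr|\le K\sigma^{3/4}$ for $k<N$. Hence $w_k\in D$ and $\|\nabla L(w_k)\|=(1+o(1))\varepsilon$ for $k<N$. It follows that $\E R\le C(\varepsilon^2+K\sigma^2+K\varepsilon^4)\le CK\varepsilon^4$.

By Markov's inequality, with probability at least $1-3K\sigma^{1/2}\ge1/2$ all of $\xi_0,\dots,\xi_{K-1}$ have norm at most $\sigma^{3/4}$. On this event $N=K$, $\|d_k\|=(1+o(1))\varepsilon$, and
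\begin{align*}
\lambda_k\ge L_{zz}(w_k)=2+\beta\sin\bigl(k\alpha/\beta+o(1)\bigr).
\end{align*}
Since $\alpha/\beta\to0$ and $K\alpha/\beta\to\infty$, the sine is at least $1/2$ for a fraction $1/3+o(1)$ of the indices. So the left side of \eqref{eq:main} is at least a constant times $K\varepsilon^2\beta^2$, and hence at least a constant times $\log(1/\sigma)\,\E R$. This run has logarithmic factor $\ell=\log(1/\sigma)$.

\emph{(iii)} Let $f$ be the loss of part (i) with $\eta=\rho=1$. Fix a smooth function $h$ with $h'(z)=3z$ near $0$ and $h'(z)=z$ for $|z|\ge1$. The loss $f(x)+h(z)$ is bounded below, and its Hessian has a Lipschitz constant independent of $\varepsilon$. If $x_0$ is close enough to $\varepsilon/2$ and $z_0>1$, then $x_k$ approaches the period-two orbit and $z_k=0$ for all $k\ge1$. Hence $\|d_k\|\to\varepsilon$ and $\lambda_k\ge h''(0)=3$.
\end{proof}

\end{document}
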